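# Tight Additive Error Bounds for Augmenting a (k−1)-Connected Multigraph to (ℓ,k)-Connectivity for Fixed k ≥ 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a $(k-1)$-vertex-connected multigraph and an integer $\ell\ge k$, we study the problem of adding the fewest edges that make it both $\ell$-edge-connected and $k$-vertex-connected. For $k\ge4$, Ishii, Nagamochi and Ibaraki came within $O(\ell)$ edges of the optimum in polynomial time. Assuming P ≠ NP, we determine the best possible order of this error for every fixed $k\ge4$. For $k\ge5$ it is $\Theta(\ell)$, and the problem is APX-hard. For $k=4$ it is $\Theta(\sqrt\ell)$, and the problem has a polynomial time approximation scheme. The sharp upper bound for $k=4$ uses a recent theorem on thin spanning trees.

**Keywords:** undirected multigraph, edge-connectivity, vertex-connectivity, graph augmentation, additive approximation, hardness of approximation.

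## 1 Introduction

Let $G=(V,E)$ be an undirected multigraph with $n$ vertices. For integers $\ell\ge k$, we call $G$ *$(\ell,k)$-connected* if it is $\ell$-edge-connected and $k$-vertex-connected. The problem EVAP$(\ell,k)$ asks for a smallest set $F$ of new edges, parallel edges being allowed, such that $G+F$ is $(\ell,k)$-connected. We denote the minimum size by $\mathrm{opt}$ and call $|F|-\mathrm{opt}$ the *error* of a solution $F$. Throughout, $k$ is fixed and $\ell$ is part of the input.

Each of the two requirements is tractable alone. Watanabe and Nakamura [19] solved edge-connectivity augmentation, and Frank [5] extended this to local requirements. Vertex-connectivity augmentation was solved by Jackson and Jordán [10] for fixed $k$, and by Végh [18] for $(k-1)$-vertex-connected inputs. Korhonen and Thorup [12] recently gave fixed-parameter algorithms for both problems with a prescribed set of candidate edges.

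The combined problem was studied by Ishii, Nagamochi and Ibaraki. They solved the case $k=2$, even with local edge-connectivity requirements [7], and the case $k=3$ for fixed $\ell$ [8]. For $\ell\ge k\ge4$ and $(k-1)$-vertex-connected $G$, they gave a polynomial time algorithm with error $O(\ell)$. This result is announced in the conclusion of [7] and proved in [9]. We know of no published improvement of it, and of no published lower bound on the error.

In this paper, we prove the following for $(k-1)$-vertex-connected inputs.

- For fixed $k\ge5$, error $c\ell$ is NP-hard to achieve for some $c>0$, and so is ratio $1+c$ (Theorem 3.2).
- For $k=4$, error $c\sqrt\ell$ is NP-hard to achieve for some $c>0$ (Theorem 3.2).
- For $k=4$, error $O(\sqrt{\min\{\ell,\mathrm{opt}\}})$ can be achieved in polynomial time (Theorem 4.1).

The last result uses the thin tree theorem of the 2026 preprint [15]. With the older theorem of [2] in its place, the algorithm becomes randomized and the error grows by a factor $O(\log n/\log\log n)$. The lower bounds depend on neither.

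The source of hardness is a vertex that needs many new edges and is also a neighbor of many sets with only $k-1$ neighbors. Its new edges are useless for those sets. If $k\ge5$, such a set has three further neighbors and can encode a triple. If $k=4$, it has only two, and the choice of end vertices becomes a flow problem with side constraints.

Section 2 gives definitions, a lower bound on $\mathrm{opt}$ and facts on edge-splitting. Section 3 proves the hardness results. Section 4 outlines the algorithm for $k=4$, and Sections 5–7 prove its correctness. Section 8 concludes the paper.

## 2 Preliminaries

### 2.1 Definitions

A *cut* is a nonempty proper subset of $V$. We write $c_G(X,Y)$ for the number of edges between disjoint sets $X$ and $Y$, and put $c_G(X)=c_G(X,V-X)$. The set of neighbors of $X$ in $V-X$ is $\Gamma(X)$, and $p(G)$ is the number of components of $G$. A cut $W$ is *extreme* if $c_G(X)>c_G(W)$ for every nonempty proper subset $X$ of $W$. The extreme cuts form a laminar family that can be computed in polynomial time [14].

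Suppose that $G$ is 3-vertex-connected, $n\ge5$, and $G$ contains a fixed clique $R$ on four vertices. Then every nonempty $Z\subseteq V-R$ has at least three neighbors, and we call $Z$ *tight* if it has exactly three. Thus $G$ is 4-vertex-connected if and only if it has no tight set. A tight set of $G+F$ is tight in $G$, with the same neighbors.

**Lemma 2.1** *(i) If $Y,Z$ are tight and $Y\cap Z\ne\emptyset$, then $Y\cap Z$ and $Y\cup Z$ are tight, and $\Gamma(Y)\cap\Gamma(Z)\subseteq\Gamma(Y\cap Z)$.*

*(ii) For any vertex $v$, at most one new edge suffices to destroy exactly the tight sets containing $v$.*

**Proof:** (i) Each vertex is counted by $\Gamma(Y),\Gamma(Z)$ at least as often as by $\Gamma(Y\cap Z),\Gamma(Y\cup Z)$. The last two sets have at least three vertices each, so equality holds for every vertex.

(ii) The union $Z$ of the tight sets containing $v$, if there are any, is tight. Join $v$ to a vertex of $R-\Gamma(Z)$. □

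We call the operation in (ii) *clearing* $v$.

### 2.2 Lower Bounds

For $k=4$, consider minimizing the total weight of $x:\binom V2\to\mathbb Q_+$ subject to

$$c_G(X)+x(X,V-X)\ge\ell\quad\text{for all cuts }X,\tag{2.1}$$

$$x(\text{pairs joining different parts of }\mathcal P)\ge|\mathcal P|-1.\tag{2.2}$$

In (2.2), $\mathcal P$ ranges over the partitions of $V-S$, for $|S|=3$, whose parts are not joined by any edge of $G$. Every solution satisfies these constraints, so the minimum is at most $\mathrm{opt}$. The constraints can be separated by minimum cut computations and by [4]. Hence the program can be solved in polynomial time.

### 2.3 Edge-Splitting

Attach a new vertex $s$ to $V$ by an even number $q$ of edges. We call these edges *stubs* and regard each as lying on its end in $V$. Let $\sigma(X)$ be the number of stubs in $X$, and put $c(X)=c_G(X)+\sigma(X)$. The stubs are *feasible* if $c(X)\ge\ell$ for all cuts $X$ of $V$.

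*Splitting* two stubs $u,v$ replaces them by an edge $(u,v)$, and *lifting* is the reverse operation. Loops are counted as edges and discarded at the very end. A cut is *dangerous* if $c(X)\le\ell+1$. Two stubs are *admissible* if no dangerous cut contains both. Splitting an admissible pair preserves feasibility.

**Theorem 2.1** [13] *In a 2-edge-connected multigraph, all edges at a vertex of even degree can be split in pairs so as to preserve the local edge-connectivities between the other vertices.* □

Such a splitting can be found in polynomial time [5]. Part (a) of the next lemma is of a well-known type; see [3].

**Lemma 2.2** *Let $\ell\ge10$ and let the stubs be feasible.*

*(a) A stub is non-admissible with at most $\min\{q/2,2\ell\}$ others.*

*(b) If the stubs are partitioned into $P$ and $Q$ with $|P|,|Q|\ge16$, then at least $|P||Q|/16$ pairs in $P\times Q$ are admissible.*

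*(c) Let the stubs be grouped into $h\ge40$ pairs $(t_i,a_i)$, none of them admissible. Then for some $i\ne j$, splitting both $(t_i,t_j)$ and $(a_i,a_j)$ preserves feasibility.*

**Proof:** We use submodularity of $c$ and the standard inequalities

$$c(X)+c(Y)\ge c(X-Y)+c(Y-X)+2\sigma(X\cap Y),$$

$$c(X)+c(Y)+c(Z)\ge c(X\cap Y\cap Z)+c(X-Y-Z)+c(Y-X-Z)+c(Z-X-Y).$$

Call a cut $X$ a *$j$-cut* if $c(X)\le\ell+j$. We obtain five facts.

1. A $j$-cut has at most $(q+j)/2$ stubs, because $c(V-X)\ge\ell$.
2. Two $j$-cuts, neither containing the other, share at most $j$ stubs.
3. The union of any family of 3-cuts with a common vertex is the union of at most two of them. Otherwise three of them have private vertices, and $3\ell+9\ge4\ell$.
4. By 2 and 3, a stub lies in at most two maximal dangerous cuts that contain a further stub.
5. The union of two dangerous cuts with a common stub misses some stub, by 1. Hence it is a 2-cut and has at most $q/2+1$ stubs.

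Part (a) follows from 4 and 5, since a dangerous cut has at most $\ell+1$ stubs.

(b) If no dangerous cut contains more than a quarter of $P$, then each stub of $Q$ is admissible with at least half of $P$. Otherwise let $D$ be a maximal dangerous cut that does. By 2 and 4, a stub outside $D$ is non-admissible with at most two stubs in $D$. If $D$ contains at most half of $Q$, this gives at least $(|Q|/2)(|P|/4-2)$ admissible pairs. If not, $D$ contains less than half of $P$ by 1, and we get at least $(|P|/2)(|Q|/2-2)$ pairs.

(c) Let $X_i$ be a dangerous cut containing pair $i$, and suppose that all $i\ne j$ fail. Then either a 3-cut contains pairs $i$ and $j$, or a maximal dangerous cut $Y$ meets both. In the latter case, 5 shows that $X_i\cup Y\cup X_j$ has $c$-value at most $\ell+3$ and at most $2h+2-\sigma(Y)$ stubs. So it is a 3-cut unless $\sigma(Y)=2$. By 4, for a given $i$ this exception occurs for at most four $j$.

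By 3, two maximal 3-cuts containing pair $i$ cover all but eight stubs. By 1, they are distinct and have at least $h-9$ stubs each. By 2, only two maximal 3-cuts can be this large, since $3(h-9)-9>2h$. Hence these two cuts both contain every pair, contrary to 2. □

## 3 Hardness of Approximation

We reduce from three-dimensional matching. An instance consists of disjoint sets $P_1,P_2,P_3$ of $\nu$ *elements* each and a set $\mathcal T\subseteq P_1\times P_2\times P_3$. Let $d(e)$ be the number of triples containing $e$.

**Theorem 3.1** ([17]; see also [16, Theorem 2.2]) *For some $\varepsilon>0$, among instances with $1\le d(e)\le3$ for all $e$, it is NP-hard to distinguish those having $\nu$ disjoint triples from those having at most $(1-\varepsilon)\nu$.* □

Both reductions prescribe the deficient cuts by a tree.

**Lemma 3.1** *Let $G_0$ be a simple graph with a rooted spanning tree. For each non-root vertex $v$, let $D(v)$ consist of $v$ and its descendants, and let $b(v)\ge0$ be an integer. Put $\ell=2(|E(G_0)|+\max b)$. By multiplying tree edges, we can construct $G$ such that $G+F$ is $\ell$-edge-connected if and only if $c_F(D(v))\ge b(v)$ for all non-root $v$.*

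**Proof:** Choose the multiplicity of the edge above $v$ so that $c_G(D(v))=\ell-b(v)$. It is at least $\ell/2$. Every cut other than the sets $D(v)$ and their complements is crossed by at least two tree edges. □

Below, unspecified values of $b$ are zero, and an *end* is an incidence of an edge of $F$ with a vertex.

### 3.1 The Case $k\ge5$

The graph $G_0$ has four parts.

- A clique $K$ on $k$ vertices contains vertices $a,y,z$ and a set $U$ of $k-5$ other vertices.
- Each element is a vertex adjacent to all of $K$.
- Each triple $\tau=(e_1,e_2,e_3)$ has a triangle $\tau_1\tau_2\tau_3$, all of whose vertices are adjacent to $e_1,e_2,e_3$ and to all of $U$. The vertex $\tau_3$ is also adjacent to $a$.
- There are $|\mathcal T|$ *dummies*, each with neighbor set $K-y$.

The root of the tree is $z$. The children of $y$ are $a$ and the elements of $P_1\cup P_3$. Each $\tau_i$ is a child of $e_i$, and all remaining vertices are children of $z$. Put $N=|\mathcal T|+\nu$ and

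$$b(y)=N,\quad b(a)=\nu,\quad b(e)=d(e)-1\ \ (e\in P_1),\quad b(e)=1\ \ (e\in P_2\cup P_3).$$

Lemma 3.1 gives $G$ and $\ell$ with $N\le\ell=O(\nu)$.

If $|S|<k$, then $K-S$ and the elements outside $S$ lie in one component of $G-S$. Any other component is a dummy, a set $\{\tau_1,\tau_2\}$ or a set $\{\tau_1,\tau_2,\tau_3\}$. Each of these has exactly $k-1$ neighbors, and only dummies share their neighbor sets. In particular, $G$ is $(k-1)$-vertex-connected.

**Claim 3.1** *If there are $\nu$ disjoint triples, then $\mathrm{opt}\le N$. If $\mathrm{opt}\le N+t$, then there are at least $\nu-15t$ disjoint triples.*

**Proof:** Given a perfect matching, join $\tau_2$ to $a$ and $\tau_3$ to a dummy for each matched $\tau$. For every other $\tau$, join $\tau_1$ to a dummy. Use each dummy once. These $N$ edges meet the demands $b$, and they join each component listed above to the component containing $K-S$.

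Conversely, let $F$ be a solution with at most $N+t$ edges. The sets $\{a\}$, the sets $D(e)$ and the dummies are disjoint. They require $\nu$, $b(e)$ and one end, respectively, which makes $2N$ ends in total. Mark that many ends in each set. In a dummy, mark an end of an edge not incident with $a$; one exists because $a$ is already a neighbor. At most $2t$ ends are unmarked.

At most $t$ edges of $F$ fail to cross $D(y)$. Hence at least $\nu-3t$ edges at $a$ lead to the marked end of a set $D(e)$ with $e\in P_2$. Call an element $e$ *regular* if $D(e)$ has no unmarked end and, when $e\in P_2$, its marked end belongs to an edge at $a$. At most $5t$ elements are irregular.

Thus at least $\nu-15t$ elements $e_1\in P_1$ lie only in triples of regular elements. For such an $e_1$, the set $D(e_1)$ has $d(e_1)-1$ ends, so some $\tau=(e_1,e_2,e_3)$ has no end on $\tau_1$. As $\{\tau_1,\tau_2\}$ needs a new neighbor, $\tau_2$ carries the only end in $D(e_2)$, and its edge goes to $a$. As $\{\tau_1,\tau_2,\tau_3\}$ needs a new neighbor other than $a$, the vertex $\tau_3$ carries the only end in $D(e_3)$. The triples chosen for different $e_1$ are therefore disjoint. □

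### 3.2 The Case $k=4$

Number the elements $1,\dots,3\nu$ and put $q=3\nu|\mathcal T|$. The graph $G_0$ and its tree, rooted at $z$, are as follows.

- There is a clique $K=\{a,z,z',z''\}$, and there are $q$ dummies with neighbor set $\{a,z,z'\}$. The dummies, $z'$ and $z''$ are children of $z$.
- Vertices $y_1,\dots,y_{3\nu+1}$ are adjacent to all of $K$. In the sequence $a,y_1,\dots,y_{3\nu+1},z$, each vertex is a child of the next.
- Each triple has a *ring* of $6\nu$ *nodes* $w_i$ and $6\nu$ *pairs* $\{u_i,u_i'\}$, with cyclic indices. Nodes are adjacent to all of $K$. The vertices $u_i,u_i'$ are adjacent to each other and to both $w_i$ and $w_{i+1}$. Their parents are $w_i$ and $w_{i+1}$, respectively.
- For odd $i$ the pair is *open*, and both its vertices are adjacent to $z$. For even $i$ it is *closed*, and both are adjacent to $a$.
- The open pairs of a ring are allotted to the three elements of its triple, $\nu$ to each. If $\{u_i,u_i'\}$ is allotted to $j\in P_2\cup P_3$, then $w_i$ and $w_{i+1}$ have parents $y_j$ and $y_{j+1}$, respectively. If $j\in P_1$, the two parents are exchanged.

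Every vertex is adjacent to its parent. Let $g_j=d(j)-1$ for $j\in P_1$ and $g_j=1$ otherwise. Put $N=2q$ and

$$b(a)=q,\quad b(w)=1\text{ for each node }w,\quad b(y_j)=q+\nu(d(j)-2g_j)\quad(j\le3\nu).$$

Lemma 3.1 gives $G$ and $\ell$ with $N\le\ell=O(\nu^2)$. For $|S|\le3$, a component of $G-S$ missing $K$ is a dummy or a pair. Each has three neighbors, and only dummies share their neighbor sets. So $G$ is 3-vertex-connected.

**Claim 3.2** *If there are $\nu$ disjoint triples, then $\mathrm{opt}\le N$. If $\mathrm{opt}\le N+t$ with $t<\nu/3$, then there are at least $\nu-18t$ disjoint triples.*

**Proof:** Let $B_j$ be the number of open pairs allotted to elements smaller than $j$. Then $D(y_j)$ contains these pairs, one vertex of each open pair allotted to $j$, and $2B_j+\nu d(j)$ nodes.

Given a perfect matching, choose all $u_i$ in the rings of matched triples and all $u_i'$ in the other rings. Join the chosen vertices of open pairs to $a$, and those of closed pairs to distinct dummies. The result is 4-vertex-connected and meets the demands at $a$ and at the nodes. Moreover,

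$$c_F(D(y_j))=q+2B_j+\nu d(j)-2(B_j+\nu g_j)=b(y_j).$$

Conversely, let $F$ be a solution with at most $N+t$ edges. Mark $q$ ends on $a$ and one end in each pair and each dummy. In closed pairs and dummies, choose edges not incident with $a$. At most $2t$ ends are unmarked, so all but $2t$ open pairs are joined to $a$ by $F$.

The set $\{a\}$, the sets $D(w)$ of the nodes and the dummies also require $2N$ ends in total. Hence $D(y_j)$ contains at most $q+2B_j+\nu d(j)+2t$ ends. Also, all but $2t$ rings are *regular*, meaning that each of their sets $D(w)$ has exactly one end. Since every pair needs an end, the ends in a regular ring lie either on all $u_i$ or on all $u_i'$. In the former case call the triple *selected*.

Suppose that all triples containing $j$ have regular rings. If more than $g_j$ of them place the ends of their pairs allotted to $j$ inside $D(y_j)$, then

$$c_F(D(y_j))\le q+2B_j+\nu d(j)+2t-2\bigl(B_j+\nu(g_j+1)-2t\bigr)=b(y_j)+6t-2\nu,$$

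a contradiction. So such a $j$ lies in at least one selected triple if $j\in P_1$, and in at most one otherwise.

At most $6t$ elements lie in triples with irregular rings, and at most $18t$ triples contain such elements. For each element of $P_1$ lying in none of those triples, take a selected triple. The triples taken are disjoint. □

Theorem 3.1 and the two claims establish the lower bounds.

**Theorem 3.2** *For every fixed $k\ge4$ there is $c>0$ with the following property. Given a $(k-1)$-vertex-connected multigraph and integers $N\le\ell=O(n)$, it is NP-hard to distinguish $\mathrm{opt}\le N$ from*

- *$\mathrm{opt}>N+c\ell$, if $k\ge5$;*
- *$\mathrm{opt}>N+c\sqrt\ell$, if $k=4$.*

*In particular, EVAP$(\ell,k)$ is APX-hard for every fixed $k\ge5$.* □

## 4 A Polynomial Time Algorithm for EVAP$(\ell,4)$

We assume that $\ell$ exceeds a sufficiently large absolute constant, since otherwise [9] gives error $O(1)$. All constants in the $O$-notation below are absolute.

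Let $\Delta\ge3$ be an integer. A vertex is a *hub* if it lies in a set $A$ with $|A|\le3$ and $c_G(A)\le\ell-\Delta$. A *partial solution* consists of a set $F$ of new edges and an even number $q$ of stubs such that:

- **(P1)** the stubs are feasible in $G+F$;
- **(P2)** every tight set of $G+F$ contains a stub;
- **(P3)** every hub carries at most $\Delta$ stubs;
- **(P4)** $q/2+|F[V-S]|\ge p(G-S)-O(\Delta)$ whenever $|S|=3$.

Here $F[V-S]$ is the set of edges of $F$ with no end in $S$. The *size* of a partial solution is $|F|+q/2$. The properties stated in the steps below are proved in the following sections.

**Algorithm EV4-AUGMENT**

**Input:** A 3-vertex-connected multigraph $G$ with $n\ge5$ that is not $(\ell,4)$-connected.

**Output:** A solution of EVAP$(\ell,4)$.

**Step I (Linear programming):** Make a set $R$ of four vertices a clique, using at most six edges. Solve the program of Section 2.2, add $\lfloor x(u,v)\rfloor$ edges to each pair, and replace $x$ by its fractional part. From now on, $G$ and $x$ denote the new graph and weights. They still satisfy (2.1) and (2.2).

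Let $N$ be the total weight of $x$ and put $m(v)=x(v,V-v)$. The number of edges added so far, plus $N$, is at most $\mathrm{opt}+6$. Since every weight is less than one, $N<n^2/2$, and (2.2) gives

$$N-m(S)\ge p(G-S)-4\quad\text{whenever }|S|=3.\tag{4.1}$$

**Step II (Large instances):** If $N\ge20\ell$, put $\Delta=3$ and apply the next property.

**Property 4.1** *If $N\ge20\ell$, we can find a solution or a partial solution of size at most $N+O(1)$.*

**Step III (Rounding):** If $N<20\ell$, put $\Delta=\lceil\sqrt N\rceil+3$ and apply the next property.

**Property 4.2** *If $N<20\ell$, we can find a partial solution of size at most $N+O(\Delta)$.*

**Step IV (Completion):** If a partial solution was found, turn it into a solution.

**Property 4.3** *A partial solution of size $L$ can be turned into a solution with at most $L+O(\Delta)$ edges.*

In both cases $\Delta=O(\sqrt{\min\{\ell,\mathrm{opt}\}})$. The number of stubs is $O(n^2)$. The tight sets used below are found by examining $G-S$ for all $|S|=3$, and admissibility is tested by minimum cut computations. Thus all steps take polynomial time.

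**Theorem 4.1** *For a 3-vertex-connected multigraph with $n\ge5$, a solution of EVAP$(\ell,4)$ with error $O(\sqrt{\min\{\ell,\mathrm{opt}\}})$ can be found in polynomial time.* □

Instances with bounded $\mathrm{opt}$ can be solved by enumeration, so this also gives a polynomial time approximation scheme for such inputs.

## 5 Step II

**Proof of Property 4.1:** Two laminar families define a totally unimodular system. Hence we can round $m$ to integers so that its sum over each singleton, each extreme cut, each minimal tight set and $V$ is rounded up or down. Place stubs accordingly, adding one for parity if necessary. They are feasible, since every cut $X$ contains an extreme cut $W$ with $c_G(W)\le c_G(X)$. By (2.2), each minimal tight set contains a stub.

Mark one stub in each minimal tight set, and let $t$ be the number marked. We maintain that every tight set of the current graph contains a marked stub. For a marked $u$, let $Z_u$ be the union of the tight sets whose only marked stub is $u$. The nonempty $Z_u$ are tight and disjoint by Lemma 2.1. We may split any admissible pair of unmarked stubs. We may also split $u$ with any admissible unmarked stub outside $Z_u\cup\Gamma(Z_u)$.

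*Case 1: $t\ge6\ell$.* By Lemma 2.2(a), we can split unmarked pairs until at most $2\ell+1$ unmarked stubs remain. A hub has at most $\ell+2$ neighbors in $G$, so it lies in at most $\ell+3$ sets $Z_u\cup\Gamma(Z_u)$. An unmarked stub on a hub can therefore be split with all but $3\ell+3$ marked stubs. Hence we can remove all such stubs in turn. Now (P1)–(P3) hold. Each split edge meeting $S$ used a stub on $S$, so (P4) follows from (4.1).

*Case 2: $t<6\ell$.* Discard unmarked stubs in excess of $\ell$ stubs at any vertex. Add stubs if necessary so that their number is even and at least $40\ell$, with at most $\ell+1$ on each vertex. This is possible because $n^2>40\ell$ and $\ell$ is large. The total is at most $2N+O(1)$.

We now split marked stubs with unmarked ones, so at least $28\ell$ unmarked stubs always remain. While two marked stubs remain, some $Z_u$ misses at least $14\ell$ unmarked stubs. At most $3(\ell+1)+2\ell$ of these cannot be split with $u$, so the process continues. When at most one marked stub remains, clear its vertex and split all stubs by Theorem 2.1. This gives a solution. □

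## 6 Step III

Here $N<20\ell$. Thus any fixed multiple of $\Delta$ is at most $\ell/10$ when $\ell$ is large.

### 6.1 A Rounding Lemma

Let $\|w\|_*$ be the largest absolute value of a prefix sum of a vector $w$. The next proof combines the cutting of alternating paths used for budgeted matchings [6] with an iteration modeled on that of Alon and Graur [1].

**Lemma 6.1** *Let $\mathcal L_1,\mathcal L_2$ be laminar families on a set $U$, and let $m\in\mathbb Q_+^U$ satisfy $m(U)\le L$, where $L\ge1$. Let rational vectors $w_u$ with $\|w_u\|_1\le1$ be given for $u\in U$. In polynomial time, we can round each $m(u)$ up or down to $m'(u)$ and find a multiset $M$ of $O(\sqrt L)$ elements such that*

*(a) $\lfloor m(W)\rfloor-|M\cap W|\le m'(W)\le\lceil m(W)\rceil+|M\cap W|$ for all $W\in\mathcal L_1\cup\mathcal L_2$;*

*(b) $\bigl\|\sum_u(m'(u)-m(u))w_u\bigr\|_*=O(\sqrt L)$.*

**Proof:** Represent the families by two trees that share only an extra root. Direct the first tree toward the root and the second away from it. Represent $u$ by an *element arc* from its lowest node in the second tree to its lowest node in the first. Then $m$ defines a circulation with value $m(W)$ on the arc above $W$. Every arc will stay between the floor and the ceiling of its initial value.

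Give coordinate $j$ the mass $\sum_um(u)|w_u(j)|$. Divide the coordinates greedily into at most $3\sqrt L$ intervals, each a single coordinate or of mass at most $\sqrt L$. Impose equations preserving $m(U)$ and, for each interval, both its mass and the sum of $\sum_um(u)w_u$ over it. Move to a vertex of the resulting polytope of circulations. Prefix sums change by at most $2\sqrt L$.

The fractional arcs now form a graph with no node of degree one and with a cycle space of dimension $O(\sqrt L)$. So they decompose into $O(\sqrt L)$ paths, possibly closed, whose inner nodes have degree two and differ from the root. Consecutive element arcs on a path have opposite directions, and their fractional parts sum to one. Hence $O(L)$ element arcs are fractional. Pushing flow along a path in either direction makes all its arcs integral at once and disturbs conservation only at its ends.

Suppose that $L'\ge400$ element arcs are fractional. Using $O(\sqrt{L'})$ cuts, divide the paths into pieces with at most $\sqrt{L'}/10$ element arcs each. Form at most $3\sqrt{L'}$ intervals as before, with $L'$ in place of $L$ and with masses $\sum|w_u(j)|$ taken over the fractional $u$. Treat the amount pushed along each piece as a variable, and move to a vertex subject to preserving the interval sums.

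At most $3\sqrt{L'}$ pieces, and so at most $0.3L'$ element arcs, stay fractional. Prefix sums change by at most $\sqrt{L'}$. Repeat this, and when $L'<400$ make the remaining pieces integral arbitrarily.

The numbers of cuts and the changes in prefix sums are bounded by geometric series with sum $O(\sqrt L)$. This proves (b) and shows that the total imbalance at the nodes is $O(\sqrt L)$. For each non-root node with imbalance $j$, put into $M$ a total of $|j|$ copies of an element of its set. This gives (a). □

### 6.2 Blocks

Let $H$ be the set of hubs.

**Claim 6.1** *$|H|=O(\Delta)$ and $c_G(H)=O(\ell\Delta)$.*

**Proof:** Write $H$ as an irredundant union of sets $A_1,\dots,A_j$ with $|A_i|\le3$ and $c_G(A_i)\le\ell-\Delta$. Let $A_i'\ne\emptyset$ be the part of $A_i$ lying in no other of these sets. Counting edges gives $\sum c_G(A_i')\le\sum c_G(A_i)$. By (2.1), $j\Delta\le\sum m(A_i')\le2N$. □

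Clear all hubs, so that no tight set meets $H$. For a tight $Z$, put $A(Z)=\Gamma(Z)\cap H$. For tight sets with a common vertex, Lemma 2.1 gives

$$A(Y\cap Z)=A(Y)\cap A(Z),\qquad A(Y\cup Z)=A(Y)\cup A(Z).$$

For nonempty $A\subseteq H$, an *$A$-core* is a minimal tight set $Z$ with $A\subseteq A(Z)$. The $A$-cores are disjoint for each $A$. All cores through a vertex lie in one tight set, so there are at most seven of them.

Consequently only $O(\Delta)$ cores $Z$ have $m(Z)>\Delta$ or $c_G(Z,H)>\ell/10$. Clear a vertex of each. The surviving tight sets are those avoiding the cleared vertices, so no new core appears. For the rest of the section we include these edges in $G$, keeping $H$ unchanged. Every core $Z$ now satisfies

$$m(Z)\le\Delta,\qquad c_G(Z,H)\le\ell/10,\qquad c_G(Y)\ge0.9\ell\ \text{ for }\emptyset\ne Y\subseteq Z,\tag{6.1}$$

where the last inequality follows from (2.1). The *blocks* are the $A$-cores with $|A|=2$, together with the cores contained in none of these.

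**Claim 6.2** *The blocks are disjoint. Each block $B$ is an $A(B)$-core with $|A(B)|\le2$.*

**Proof:** By (6.1), no core has three hubs as neighbors. Hence no tight set does. If a core $Z$ meets an $A$-core $B$ with $|A|=2$, then $A(Z)\subseteq A$, and so $Z\subseteq B$ by minimality. If an $\{a\}$-core meets an $\{a'\}$-core with $a\ne a'$, their union contains an $\{a,a'\}$-core. That core meets, and therefore contains, first one of them and then the other. The claim follows. □

The neighbors of a block outside $H$ are its *ports*. They are denoted by $\pi_1$, or by $\pi_1,\pi_2$ if there are two. A block with two ports is *thin* if it can be partitioned into possibly empty sets $B_1,B_2$ so that fewer than $\ell/10$ edges with an end in $B$ join $B_1\cup\{\pi_1\}$ to $B_2\cup\{\pi_2\}$. Fix such a partition for each thin block. For other blocks put $B_1=B$ and $B_2=\emptyset$. We call $B_i$ a *side*, and $\pi_i$ the port of its vertices.

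**Claim 6.3** *(i) In a thin block, each nonempty $Y\subseteq B_i$ has at least $0.7\ell$ edges to $(B_i\cup\{\pi_i\})-Y$ and at most $0.2\ell$ other leaving edges.*

*(ii) A cut separating a vertex of a block $B$ from its port is crossed by at least $\ell/10$ edges with an end in $B$.*

**Proof:** Part (i) follows from (6.1) and implies (ii) for thin blocks. For another block, (ii) holds by definition if the cut separates two ports. Otherwise apply (6.1) to the part of $B$ that the cut separates from the ports. □

### 6.3 Placing the Stubs

**Theorem 6.1** [15] *There is an absolute constant $C$ such that, in any $\ell$-edge-connected multigraph, one can find in polynomial time a spanning tree containing at most a $C/\ell$ fraction of the edges of every cut.* □

The formula of [19] says that the number of edges needed to make $G$ $\ell$-edge-connected is half the maximum of $\sum(\ell-c_G(X_i))$ over disjoint cuts $X_i$, rounded up. By (2.1), this is at most $\lceil N\rceil\le20\ell$. Apply Theorem 6.1 to such an augmented graph, and order $V$ by a depth-first traversal of the tree. A cut with $c_G(X)<\ell$ is crossed by at most $21C$ tree edges. Hence

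$$\text{every cut }X\text{ with }c_G(X)<\ell\text{ is a union of }O(1)\text{ intervals.}\tag{6.2}$$

A *unit* is a block, or a single non-hub vertex outside the blocks. In the latter case it has one side, is its own port, and has $A(B)=\emptyset$. For a pair $(u,v)$ with $u$ in a unit $B$, the *kind* of the end $u$ is

- $*$, if $v\notin H$;
- $v$, if $v\in A(B)$;
- $\circ$, otherwise.

An end or stub of kind $\kappa\ne*$ in $B$ has the *forbidden set* $A(B)-\{\kappa\}$.

Let the vector $y_B$ record the $x$-weight of the ends in $B$ by side and kind. Its coordinates are ordered as follows:

| $A(B)$ | Order of coordinates |
|---|---|
| $\emptyset$ | $\circ,\ *$ |
| $\{a\}$ | $(B_1,a),(B_1,\circ),(B_1,*),(B_2,*),(B_2,\circ),(B_2,a)$ |
| $\{a,a'\}$ | $a,\ \circ,\ *,\ a'$ |

For $\theta\in[0,1)$, replace each prefix sum $t$ of $y_B$ by $\lfloor t+\theta\rfloor$. This systematic rounding gives at most seven nonnegative integer vectors, the *patterns* of $B$. For uniform $\theta$ their mean is $y_B$. In a pattern, the sum of $y_B$ over any interval of coordinates is rounded up or down.

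Define a linear map $\Psi$ on the vectors of the units as follows. An end of kind $*$ with port $\pi$ contributes 1 to a coordinate $(\pi,*)$. Any other end with port $\pi$ contributes 1 to a coordinate $(\pi,H)$, and 1 to a coordinate $A$ for each nonempty subset $A$ of its forbidden set. List first the $(\pi,*)$, then the $(\pi,H)$, both in the order of $V$, and finally the sets $A$.

Let $\mathcal L_1$ consist of the nonempty sides of thin blocks, together with the extreme cuts that are disjoint from or nested with each of these sides. Let $\mathcal L_2$ consist of $V$, the blocks and the minimal tight sets. Both families are laminar.

**Claim 6.4** *We can find a rounding $m'$ of $m$ and a multiset $M$ of size $O(\Delta)$ satisfying Lemma 6.1(a), together with nonnegative integer vectors $y_B'$ whose side totals agree with $m'$, such that*

*(i) $\|\sum_B\Psi(y_B'-y_B)\|_*=O(\Delta)$;*

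*(ii) $y_B'$ is at $\|\cdot\|_1$-distance $e_B$ from a pattern, where $\sum_Be_B=O(\Delta)$.*

**Proof:** Let $\xi_B$ be the vector of side totals of $y_B$. Let $\Xi_B$ be the set of integer vectors in which each entry of $\xi_B$, and also the sum of the entries, is rounded up or down. Since there are at most two sides, $\Xi_B$ consists of at most three corners of a unit square. It is therefore affinely independent, and $\xi_B$ is in the relative interior of its convex hull. This is the essential use of $k=4$.

The side totals of a random pattern lie in $\Xi_B$ and have mean $\xi_B$. So each $\xi\in\Xi_B$ occurs with positive probability. Let $\varphi_B(\xi)$ be the mean pattern conditioned on $\xi$. By affine independence, this extends to a map

$$\varphi_B(\xi)=y_B+\Lambda_B(\xi-\xi_B),$$

where the matrix $\Lambda_B$ has entries $O(1)$.

For $v\in B_i$, let $w_v$ be the image under $\Psi$ of column $i$ of $\Lambda_B$. For hubs let $w_v=0$. After scaling by a constant, Lemma 6.1 gives $m'$ and $M$. If $\xi_B'$ denotes the side totals of $m'$, then

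$$\Bigl\|\sum_B\Psi(\varphi_B(\xi_B')-y_B)\Bigr\|_*=O(\Delta).$$

If $M\cap B=\emptyset$, then $\xi_B'\in\Xi_B$, so $\varphi_B(\xi_B')$ is a convex combination of patterns with side totals $\xi_B'$. When $\xi_B'=0$, this combination is zero and we put $y_B'=0$. There are $O(\Delta^2)$ other such units. Apply Lemma 6.1 again, taking their patterns $z$ as elements and the convex coefficients as $m$. Use the partition by units as the laminar family, and the vectors $\Psi(z-y_B)$. For every unit missed by the new multiset, exactly one pattern is selected, and we take it as $y_B'$.

For each of the $O(\Delta)$ remaining units, modify any pattern to have side totals $\xi_B'$. This takes $O(1+|M\cap B|)$ unit changes. The effect on (i) and (ii) is $O(\Delta)$ in total. □

Place $m'(v)$ stubs on each $v\notin H$. Once kinds are assigned to them, say that an $A$-core is *served* if it contains a stub that has kind $*$ or whose forbidden set contains $A$.

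**Claim 6.5** *Kinds can be assigned according to the vectors $y_B'$ so that all but $O(\Delta)$ cores are served.*

**Proof:** By (2.2), each $A$-core contains ends of total weight at least one whose kinds are not in $A$. If $A(B)=\{a\}$, these kinds form an interval of coordinates. So $B$ is served unless $e_B\ge1$.

Let $A(B)=\{a,a'\}$, and let $B$ contain $\alpha$ cores for $\{a\}$ and $\alpha'$ cores for $\{a'\}$. Let $n_a$, $n_{a'}$ and $n_0$ count the stubs of kind $a$, of kind $a'$ and of the other two kinds in $y_B'$. Since patterns round interval sums,

$$n_0\ge1-e_B,\qquad n_0+n_{a'}\ge\alpha-e_B,\qquad n_0+n_a\ge\alpha'-e_B.$$

In particular $B$ is served unless $e_B\ge1$. Also, all but $|M\cap B|$ minimal tight sets in $B$ contain a stub.

Suppose that the $\alpha+\alpha'$ cores are disjoint. Pick a stub in each core that has one. Give kind $a'$ to as many picked stubs of $\{a\}$-cores as possible, and kind $a$ to as many of $\{a'\}$-cores as possible. Then use the kinds $\circ$ and $*$. By the inequalities, at most $e_B+|M\cap B|$ of these cores are unserved.

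Otherwise an $\{a\}$-core $Z$ meets an $\{a'\}$-core $Z'$, and $B=Z\cup Z'$. A second $\{a\}$-core would lie in $Z'$ and force $Z'=B$. So one of the hubs, say $a'$, has only one core in $B$. Pick a stub in each $\{a\}$-core, taking that of $Z$ in the tight set $Z\cap Z'$. As far as possible, give this stub kind $\circ$ or $*$, and the others kinds different from $a$. Then $O(e_B+|M\cap B|)$ cores are unserved. □

### 6.4 Splitting the Stubs

Introduce three vertices $s_0,s_1,s_2$. Attach the stubs of kind $*$ to $s_2$ and the others to $s_1$. Join each hub $a$ to $s_1$ by $\lceil x(a,V-H)\rceil$ edges and to $s_0$ by $\lceil x(a,H-a)\rceil$ edges. Join each element of $M$ to $s_0$. Finally, fix $v_0\in R$ and a large integer constant $C_1$. Join $v_0$ to each $s_i$ by $C_1\Delta$ or $C_1\Delta+1$ *extra* edges, so that each $s_i$ has even degree.

**Claim 6.6** *In the resulting graph, any two vertices of $V$ are joined by $\ell$ edge-disjoint paths.*

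**Proof:** Consider a cut whose intersection $X$ with $V$ is nonempty and avoids $v_0$. We may assume $c_G(X)<\ell$.

For comparison, route the weight of each pair through $s_0$, $s_1$ or $s_2$ according as it has two, one or no hubs. In this fractional graph the cut has value at least $\ell$. By (6.2) and Claim 6.4(i), the numbers of non-hub stubs at $s_1$ and at $s_2$ with port in $X$ are within $O(\Delta)$ of their fractional values. The same holds for $V-X$.

By Claim 6.3(ii), $X$ separates vertices from their ports in at most 20 blocks. Each of these has weight $O(\Delta)$ and $O(\Delta)$ stubs. Rounding at hubs only adds weight. Hence, without the extra edges, the cut has size at least $\ell-O(\Delta)$. If it contains some $s_i$, the extra edges make up the difference.

It remains to show that $c_G(X)+\sigma(X)\ge\ell$ for nonempty $X\subseteq V-v_0$, where $\sigma$ counts the edges to all three $s_i$. Take an inclusionwise minimal minimizer $X$. It is extreme. Suppose that it is neither disjoint from nor nested with a side $B_i$ of a thin block.

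If $\pi_i\notin X$, replace $X$ by $X-B_i$. Otherwise replace it by $X\cup B_i$, which still avoids $v_0$. By Claim 6.3(i), $c_G$ drops by at least $\ell/2$, while $\sigma$ grows by $O(\Delta)$. This is a contradiction. Thus $X\in\mathcal L_1$, and

$$\sigma(X)\ge m'(X)+|M\cap X|\ge\lfloor m(X)\rfloor\ge\ell-c_G(X).\qquad□$$

**Proof of Property 4.2:** Split $s_0$ and $s_2$ completely by Theorem 2.1.

At $s_1$, ignore the extra edges for the moment. We match non-hub stubs to hub stubs outside their forbidden sets. Consider a nonempty set of non-hub stubs, and let $A$ be the intersection of their forbidden sets. By Claim 6.4(i), it has at most $x(H-A,V-H)+O(\Delta)$ members. It has at least $x(H-A,V-H)$ possible partners. The two sides also have the same size up to $O(\Delta)$. By Hall's theorem, some matching misses only $O(\Delta)$ stubs.

Write the matched pairs as $(t_i,a_i)$ with $a_i\in H$, and pair all other stubs at $s_1$ arbitrarily. While at least 40 pairs remain, split an admissible pair or apply Lemma 2.2(c). Finish by Theorem 2.1. With $O(\Delta)$ exceptions, each stub of kind $*$ is now joined to a non-hub. With $O(\Delta)$ exceptions, each stub of another kind is joined to a non-hub or to a hub outside its forbidden set.

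Clear the vertices of the exceptional stubs, one vertex of each unserved core, and one vertex of each minimal tight set $T$ with $m'(T)=0$. Then lift all split edges that have no hub as an end. Let $F$ consist of the other split edges and all clearing edges of this section.

Conditions (P1) and (P3) hold. A surviving tight set $Z$ contains a served $A(Z)$-core or, if $A(Z)=\emptyset$, a minimal tight set with a stub. The corresponding stub is not exceptional. Its edge cannot go to a hub, since that hub would lie outside $Z\cup\Gamma(Z)$. So the edge was lifted, which proves (P2).

Finally, the $s_i$ had $2N\pm O(\Delta)$ edges in total, with at most $m(v)+O(\Delta)$ at each vertex $v$. This gives the size bound and, by (4.1), condition (P4). □

Theorem 6.1 enters only through (6.2) and the choice of $C_1$. This justifies the remark on [2] in Section 1.

## 7 Step IV

This step builds on the edge switching of [7, 9] and on Jordán's analysis of tight sets [11]. Tight sets, neighbors and dangerous cuts refer to the current graph $G'=G+F$.

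For $|S|=3$, call a component of $G'-S$ *outer* if it misses $R$. Each outer component is tight and so contains a stub. Let $\beta(S)=p(G'-S)-1$ be their number, and put $\beta=\max_S\beta(S)$.

**Claim 7.1** *(i) $\beta(S)+\beta(S')\le q+4$ for $S\ne S'$.*

*(ii) If $\beta(S)\ge6$, then a tight set with at most two stubs is disjoint from $S$.*

**Proof:** (i) At least $\beta(S)-3$ outer components for $S$ avoid $S'$. Through a vertex of $S-S'$, they all lie in one component of $G'-S'$. So they are disjoint from at least $\beta(S')-1$ outer components for $S'$.

(ii) By Lemma 2.1, such a set meets at most two outer components. If it met $S$, it would have a neighbor in each of four others. □

**Claim 7.2** *Keeping the size and (P1)–(P3), we can achieve $\beta\le q/2+O(\Delta)$.*

**Proof:** Let the integer $\eta=O(\Delta)$ be the allowance in (P4), and suppose that $\beta(S)>q/2+\eta+10$. By (P4), some edge of $F[V-S]$ can be deleted without changing the components of $G'-S$. Choose a *representative* stub in each outer component, and lift that edge. This preserves (P1) and (P2).

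Let $v$ be one of the two new stubs. By Lemma 2.2(a), it is admissible with a representative $u$ in a different component of $G'-S$. Split $u$ and $v$.

To check (P2), let $Y$ be a tight set whose stubs were all among $u,v$. It avoids $S$ by Claim 7.1(ii). If $Y$ is connected, the new edge destroys it. Otherwise $Y$ has two components, containing $u$ and $v$ respectively. They have the same neighbor set, which must be $S$. The one containing $v$ is then outer and contains a further representative, a contradiction.

Treat the other new stub in the same way. Altogether, $\beta(S)$ and $q$ each drop by two, and $|F[V-S]|$ grows by one. So the size, (P1)–(P3) and (P4) for $S$ are kept. Repeat until $\beta(S)=q/2+\eta+10$. By Claim 7.1(i), $S$ still attains $\beta$. □

For a stub $u$, let $Y_u$ be the union of the tight sets whose only stub is $u$. The nonempty $Y_u$ are tight and disjoint. Put $u$ and $v$ in the same *class* if $Y_u,Y_v\ne\emptyset$ and $\Gamma(Y_u)=\Gamma(Y_v)$. Each stub with $Y_u=\emptyset$ forms a class by itself. A class has at most $\max\{\beta,1\}$ members.

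A vertex is *crowded* if it carries more than $\Delta$ stubs. Whenever a crowded vertex lies in no dangerous cut, delete two of its stubs. This preserves (P1)–(P3), and we assume that no such deletion is possible.

**Claim 7.3** *Each stub can be given a list of at most $4\Delta$ stubs with the following property. Let $u,v$ be admissible stubs in different classes, neither on the other's list. Then they can be replaced by one edge, preserving (P1)–(P3). If $Y_u\ne\emptyset$, this edge joins $u$ to a vertex outside $Y_u\cup\Gamma(Y_u)$.*

**Proof:** First let $v$ lie on a crowded vertex $a$. The dangerous cuts containing $a$ are nested, since they share at least two stubs. Let $W$ be the smallest. Then $c_G(W)\le\ell-\Delta$, and $a$ is not a hub by (P3), so $|W|\ge4$. Hence $W\subseteq Y_u\cup\Gamma(Y_u)$ holds for at most four stubs $u$. These form the list of $v$.

Any other $u$ admissible with $v$ lies outside $W$. Replace $u,v$ by an edge $(u,a')$ with $a'\in W-Y_u-\Gamma(Y_u)$. Since $a$ keeps a stub, (P2) is preserved. The value $c(X)$ decreases only in three cases.

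- $X$ contains $u$ and $a$. It is not dangerous and loses at most two.
- $X$ contains $a$ but neither $u$ nor $a'$. It is not dangerous and loses one.
- $X$ contains $u$ and $a'$ but not $a$. It loses one. If $c(X)=\ell$, then $c(W-X)\le c(W)+c(X)-c(X-W)\le\ell+1$, contrary to the choice of $W$.

Thus (P1) is preserved.

Now consider stubs on uncrowded vertices. Call $u,v$ *twins* if some tight set has exactly these two stubs, and let $Y_{uv}$ be the largest such set. If $u$ has distinct twins $v,v'$, then $Y_{uv}\cap Y_{uv'}=Y_u$. So the sets $Y_{uv}-Y_u$ are disjoint, and at most three of them meet $\Gamma(Y_u)$.

For any other twin $v$, no edge joins $Y_u$ to $Y_{uv}-Y_u$. Both sets then have neighbor set $\Gamma(Y_{uv})$. Hence $Y_v=Y_{uv}-Y_u$, and $u,v$ are in one class. Thus every stub has at most three twins outside its class.

Let the list of $u$ consist of these twins and the stubs on uncrowded vertices of $\Gamma(Y_u)$. It has at most $3\Delta+3\le4\Delta$ members. For $u,v$ as in the claim, splitting them destroys every tight set whose stubs are all among $u,v$. □

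**Proof of Property 4.3:** Apply Claim 7.2 and put $D=130\Delta$. The quantity

$$\Phi=|F|+\max\{q/2+D,\ \beta\}$$

is at most $L+O(\Delta)$. We never let it increase. Deleting stubs clearly does not increase it.

Suppose that every class misses more than $3D$ stubs. Then the classes can be divided into two groups $P,Q$ with at least $D$ stubs each. The lists exclude at most $4\Delta(|P|+|Q|)<|P||Q|/16$ pairs of $P\times Q$. By Lemma 2.2(b) and Claim 7.3, some $u\in P$ and $v\in Q$ can be replaced by one edge. If $\beta<q/2+D$, this does not increase $\Phi$.

If $\beta=\beta(S)\ge q/2+D$, then at least $2\beta-q\ge2D$ outer components for $S$ have exactly one stub. By Claim 7.1(ii), each is the set $Y_u$ of its stub, and these stubs form a class. Take this class as $P$. The new edge then decreases $\beta(S)$. By Claim 7.1(i) it decreases $\beta$, so again $\Phi$ does not increase.

Eventually either no stubs remain, and we are done, or some class contains all but at most $3D$ stubs. In the latter case $q\le\beta+3D+1$. If the sets $Y_u$ of this class are nonempty, their union is tight. Let $Z$ be the maximal tight set containing it, and choose $r\in R-\Gamma(Z)$. Otherwise choose any $r\in R$.

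Replace every stub $u$ by an edge $(u,r)$. By (P1), the graph becomes $\ell$-edge-connected. By (P2) and the choice of $r$, clearing the vertices of at most $3D+1$ stubs destroys all remaining tight sets. The solution has at most $|F|+\beta+6D+2\le\Phi+O(\Delta)$ edges. □

This completes the proof of Theorem 4.1.

## 8 Conclusion

We studied how closely EVAP$(\ell,k)$ can be approximated on $(k-1)$-vertex-connected multigraphs for fixed $k\ge4$. Unless P = NP, the error $O(\ell)$ of [7, 9] has the best possible order for every $k\ge5$. For $k=4$ it can be reduced to $O(\sqrt\ell)$, and to no smaller order.

The lower bounds hold a fortiori for arbitrary multigraphs, but our algorithm needs a 3-vertex-connected input. We leave open whether that assumption can be removed, and whether EVAP$(\ell,3)$ can be solved exactly in polynomial time when $\ell$ is part of the input.
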